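# GENERATING RANDOM VECTORS WITH A GIVEN GENERATING FUNCTION: A NEARLY OPTIMAL ALGORITHM AND EXPONENTIAL LOWER BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many evaluations of a black-box generating function are needed to generate a random vector $X$ in $\{0,\ldots,m\}^d$, where $1\le m\le\infty$. Put $W(x)=\prod_i(1+\min(x_i,m-x_i))$. We give an exact generator that uses at most $12dW(X)$ evaluations, plus a remainder of arbitrarily small mean. In the worst case over laws dominated by a multiple of a uniform or geometric law, this is optimal up to a factor polynomial in $d$ and in the logarithm of the mean. This remains true when any fixed total variation error below one is tolerated. In particular, ternary vectors can require exponentially many evaluations. The obstruction persists for strongly log-concave generating functions of degree $n$. For these, the worst-case cost of exact generation is $2^n$ up to a polynomial factor when $d=n^2$, and every fixed error below one requires exponentially many evaluations in the worst case when $d=n$.

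**Keywords and phrases.** Generating function, random vector generation, black box, lower bounds, log-concave polynomials, expected time analysis. **AMS Subject Classifications.** Primary 65C10. Secondary 68Q17.

## 1. Introduction.

Let $X=(X_1,\ldots,X_d)$ take the value $x\in\{0,\ldots,m\}^d$ with probability $p_x$. The case $m=\infty$ stands for arbitrary nonnegative integer coordinates. Suppose that all we have is a subprogram for

$$k(s)=\sum_x p_xs^x,\qquad s^x=s_1^{x_1}\cdots s_d^{x_d}.$$

For $d=1$, Devroye (1991) showed that this suffices for exact generation: finite differences of $k$ approximate the probabilities with a controlled error. Multivariate counts, as in multitype branching processes, often have a simple generating function and unmanageable probabilities. We ask whether the ability to evaluate $k$ makes it cheap to generate such vectors.

The answer is governed by the function

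$$W(x)=\prod_{i}\bigl(1+\rho(x_i)\bigr),\qquad \rho(v)=\min(v,m-v).$$

This is the number of points in the finite difference that isolates $p_x$. A generator need not compute any probability, so one might hope to do much better by randomization, by complex arguments, or by accepting an error. We show that in the worst case these devices are of little help.

The table below summarizes the results. The upper bounds are for exact generation and omit a remainder of arbitrarily small mean. The lower bounds hold for a worst-case law in each class. In the first row, the lower bound holds with probability bounded away from zero, and $\mu$ is the coordinate mean of a uniform or geometric reference law with $(2\mu+1)^d$ large enough. SLC stands for a strongly log-concave generating function (see section 7).

| LAWS | ERROR TOLERATED | SUFFICIENT | NECESSARY |
|---|---|---|---|
| All, on $\{0,\ldots,m\}^d$ | fixed, $<1$ | $12dW(X)$ | $W(X)/O(d^2\log^2(2+d+\mu))$ |
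| All, on $\{0,1,2\}^d$ | fixed, $<1$ | $12d\,2^{\#\{i:X_i=1\}}$ | $2^{(1/3-o(1))d}$ |
| SLC of degree $n$, on $\{0,1,2\}^{n^2}$ | $\le n^{-4}$ | $12n^22^n$ | $2^n/n^{14}$ |
| SLC of degree $n$, on $\{0,1,2\}^{n}$ | fixed, $<1$ | $12n2^n$ | $e^{cn}$ |

For binary vectors $W\equiv1$, and efficient generation from $k$ is known (see e.g. Celis, Deshpande, Kathuria, Straszak and Vishnoi (2017)). Beyond the binary case, the closest earlier results concern the computation of probabilities. Pratt (2019) identifies the number of evaluations needed to compute a coefficient exactly, or to certify that it is nonzero, with the Waring rank of a monomial. Agarwal and Bläser (2024) and Broadrick, Zhang and Van den Broeck (2024) show that marginal probabilities are #P-hard to obtain from a circuit for $k$.

Such results do not bound the cost of generation. For instance, the hard examples of Agarwal and Bläser are products of simple factors, and are generated by throwing balls independently into cells. Evidence that generation can be hard comes from Gaussian boson sampling (Hamilton et al., 2017), where $k$ is expressed through a determinant, but it rests on complexity assumptions. Our bounds are unconditional within the black-box model.

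Here is the model. A **generator** knows $d$ and $m$, has a random seed, chooses points $s$ adaptively, receives the exact values $k(s)$, and returns a vector $A$. We write $N$ for the number of evaluations. The **error** is the total variation distance between the law of $A$ and $p$, with failure to halt counted as a separate outcome.

In the lower bounds, the generator may use arbitrary measurable decision rules at no cost. The laws used there have finite support, and every $s\in\mathbb C^d$ is permitted, a non-real point counting as two evaluations. Our own algorithm uses exact real arithmetic and positive points only. It stays in $(0,1]^d$ when run with $m=\infty$. Throughout, $|x|=\sum_ix_i$.

## 2. Properties of the multivariate generating function.

The first lemma extends Lemma 1 of Devroye (1991) to vectors. Let $\Delta_{t,i}$ be the forward difference with step $t$ in the $i$-th variable.

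LEMMA 1. *Approximation of the probabilities. Let $Z\in\{0,1,\ldots\}^j$ have generating function $g$. Let $r\in\{0,1,\ldots\}^j$ and $t>0$ be such that $\tau=t\max_i(r_i+1)(r_i+2)/2\le1$. Then*

$$0\le\Bigl(\prod_{i=1}^j\frac{\Delta_{t,i}^{r_i}}{r_i!\,t^{r_i}}\Bigr)g(t,\ldots,t)-P(Z=r)\le\tau .$$

PROOF. In one variable, the normalized difference of order $r$ of $s^z$ is its divided difference at the nodes $t,2t,\ldots,(r+1)t$. It is $0$ for $z<r$ and $1$ for $z=r$. For $z>r$ it is the complete symmetric polynomial of degree $z-r$ in the nodes. As the nodes sum to at most $\tau$, it then lies in $[0,\tau]$. The product over the coordinates is therefore $1$ for $z=r$ and lies in $[0,\tau]$ otherwise. Now take expectations. □

The next lemma limits what a few evaluations can say about one coefficient. Call a real linear space $\mathcal F$ of functions on $\{0,1,\ldots\}^d$ **shift invariant** if $F(\cdot+y)\in\mathcal F$ for all $F\in\mathcal F$ and all integer vectors $y\ge0$. The relevant example is spanned by the constant $1$ and by the real and imaginary parts of $x\mapsto s^x$, as $s$ runs through the points chosen by a generator. Its dimension is at most $N+1$.

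Let $w$ be a positive weight on a finite set $\Omega$ of nonnegative integer vectors. A **$Q$-projection** is the orthogonal projection $\Pi$ of $\mathbb R^\Omega$ onto

$$\{(w_xF(x))_{x\in\Omega}:F\in\mathcal F\},$$

where $\mathcal F$ is shift invariant and has dimension at most $Q$. Unit vectors are written $e_a$, and $\|\cdot\|$ is the Euclidean norm.

LEMMA 2. *Inequalities for projections. Let $\Pi$ be a $Q$-projection and let $a\in\Omega$.*

*(i) If $\Omega=\{0,\ldots,M\}^d$ and $w_x$ is proportional to $\lambda^{|x|}$ for some $\lambda>0$, then*

$$\|\Pi e_a\|^2\le\frac{Q}{\prod_i(1+\min(a_i,M-a_i))}.$$

*(ii) Let $\Omega=\{x\in\{0,1,2\}^d:|x|=n\}$. Let $w_x$ be proportional to $(\theta/2)^{D(x)}$, where $0<\theta\le1$ and $D(x)$ is the number of twos in $x$. If $a$ has exactly $h$ ones, then*

$$\|\Pi e_a\|^2\le Q(h+1)^2(2\theta)^{-h}.$$

PROOF. The quantity $\|\Pi e_a\|^2$ is the supremum of $f(a)^2/\|f\|^2$ over the nonzero vectors $f=wF$, $F\in\mathcal F$. Every real square matrix $H$ satisfies

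$$(\operatorname{tr}H)^2\le\operatorname{rank}(H)\sum_{x,y}H(x,y)^2, \tag{1}$$

by the Cauchy-Schwarz inequality applied to its singular values.

For (i), put $r_i=\min(a_i,M-a_i)$ and $R=\prod_i(1+r_i)$. Let $H(x,y)=f(a-y+x)$ for $0\le x,y\le r$. The functions $\lambda^{|x|}F(x)$, $F\in\mathcal F$, form a shift invariant space, and each column of $H$ is a restriction of one of them. Hence $\operatorname{rank}(H)\le Q$. The trace is $Rf(a)$. Each of the $R$ rows consists of values of $f$ at distinct points of $\Omega$. Thus (1) gives $R^2f(a)^2\le QR\|f\|^2$.

For (ii), let $x$ and $y$ run through the 0-1 vectors with sum $\lfloor h/2\rfloor$ that are supported on the ones of $a$. Put $H(x,y)=F(a-y+x)$. Again the rank is at most $Q$, and

$$|\operatorname{tr}H|=\binom h{\lfloor h/2\rfloor}\frac{|f(a)|}{w_a}\ge\frac{2^h}{h+1}\cdot\frac{|f(a)|}{w_a}.$$

The point $z=a-y+x$ lies in $\Omega$, and $D(z)=D(a)+j$ for some $0\le j\le h/2$. It arises from at most $2^{h-2j}$ pairs $(x,y)$, and $F(z)=(2/\theta)^jf(z)/w_a$. Hence the squared entries of $H$ sum to at most $2^h\theta^{-h}\|f\|^2/w_a^2$. Now apply (1). □

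The matrices $H$ are Sylvester's catalecticants, a standard tool for Waring rank (see Pratt, 2019). For this use of (1), compare Alon (2003). For bounds related to (i) in one continuous variable, see Erdélyi, Musco and Musco (2020).

## 3. The inversion method.

We generate one coordinate at a time by inversion. As in Devroye (1986, 1991), each comparison is decided from approximations that are refined as needed.

For a prefix $y=(y_1,\ldots,y_{j-1})$, let $p(y)$ be the probability that $X$ begins with $y$, and let $W(y)=\prod_{i<j}(1+\rho(y_i))$. Put $Z_i=X_i$ if $y_i\le m/2$, and $Z_i=m-X_i$ otherwise. One value of the generating function of $(Z_i)_{i<j}$ costs one evaluation of $k$. Indeed, we set the remaining arguments to $1$, and for each reflected coordinate we replace $s_i$ by $1/s_i$ and multiply by $s_i^m$. By Lemma 1, $W(y)$ evaluations therefore give $p(y)$ to any prescribed accuracy.

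Now fix an integer $L\ge1$. With a common step $t$, the differences needed for all the $p(y,v)$ with $\rho(v)<L$ involve at most $2L$ values of the $j$-th argument. So these probabilities and $p(y)$ are obtained, to any prescribed accuracy, from at most

$$(2L+1)W(y)\le3LW(y)$$

evaluations. We call this computation a **scan**.

Order the values $v$ as $0,m,1,m-1,\ldots$, or as $0,1,2,\ldots$ when $m=\infty$. The values with $\rho(v)<L$ form an initial segment of length at most $2L$. Let $C(y,v)$ be the sum of $p(y,v')$ over all $v'$ up to and including $v$ in this order. The algorithm has one parameter $\delta>0$.

```
y ← empty prefix
for j := 1 to d do
   Generate a uniform [0,1] random variate U.
   L ← 1
   while X_j is undefined do
      τ ← δ / (48 d L^3 W(y) 2^(|y|+j−1))
      repeat
         τ ← τ/2
         [Scan.] For all v with ρ(v) < L, compute
                 g_v within τ of C(y,v) − U p(y).
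      until |g_v| > τ for all these v
      if some g_v is positive
         then X_j ← the first such v
         else L ← 2L
   y ← (y, X_j)
return y
```

## 4. Expected time per random vector.

THEOREM 1. *For every law on $\{0,\ldots,m\}^d$, the algorithm halts with probability one and returns a vector $X$ with that law. Furthermore,*

$$N\le12\,d\,W(X)+N',\qquad\text{where } N'\ge0 \text{ and } E(N')\le\delta .$$

PROOF. Suppose inductively that each prefix $y$ of length $j-1$ is reached with probability $p(y)$. Almost surely, none of the numbers $C(y,v)-Up(y)$ is zero and one of them is positive. Thus all the loops end. A scan that ends the inner loop gives the correct signs, so $X_j$ is the first $v$ with $U<C(y,v)/p(y)$. This is the correct conditional law.

There is one conclusive scan for each of $L=1,2,4,\ldots$, up to the first power of two that exceeds $\rho(X_j)$. These values of $L$ sum to at most $4(1+\rho(X_j))$. The conclusive scans at stage $j$ therefore cost at most $12W(X)$.

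Let $N'$ be the cost of the other scans. If a scan is inconclusive, then $|C(y,v)-Up(y)|\le2\tau$ for one of at most $2L$ values $v$. Given that $y$ is reached, this has probability at most $8L\tau/p(y)$. The expected cost attached to the triple $(y,L,\tau)$ is thus at most $24L^2W(y)\tau$. Summing over the successive halvings of $\tau$ gives

$$E(N')\le\sum_{j=1}^d\ \sum_{y\in\{0,1,\ldots\}^{j-1}}\ \sum_{L=1,2,4,\ldots}\frac{\delta}{2dL\,2^{|y|+j-1}}=\delta.\quad\square$$

## 5. Hiding a perturbation.

Exact values of $k$ are very informative. One evaluation at a random point almost surely distinguishes any two given laws. For a lower bound we must therefore cover the coefficients with a small continuous noise.

Fix $\Omega$ and $w$ as in section 2, together with $b>0$ and $\eta\in(0,1)$. Put

$$\Gamma=\sqrt{2\log(2|\Omega|/\eta)},\qquad\sigma=b/\Gamma .$$

Let $\xi_x$, $x\in\Omega$, be independent standard normal variables. For $u\in\mathbb R^\Omega$, we present the generator with

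$$k(s)=\frac{G(s)}{G(1,\ldots,1)},\qquad G(s)=\sum_{x\in\Omega}w_x(u_x+\sigma\xi_x)s^x. \tag{2}$$

Write $P_u$ for probability with respect to $\xi$ and the seed. We say that the **noise is small** if $\max_x|\sigma\xi_x|\le b$. This fails with probability at most $2|\Omega|e^{-\Gamma^2/2}=\eta$.

In our applications, (2) is a probability generating function whenever the noise is small. The generator's rules are extended measurably, in any manner, to all other sequences of answers. We never assume that it is accurate on such inputs.

LEMMA 3. *Suppose that $\|\Pi(u'-u)\|\le\eta b/(2\Gamma^2)$ for every $Q$-projection $\Pi$. Consider a generator that makes fewer than $Q$ evaluations, and an event $B$ determined by its seed and the answers. Then*

$$P_{u'}(B)\le e^{\eta}P_u(B)+\frac{\eta}{2|\Omega|}.$$

PROOF. Condition on the seed. Reveal $G(1,\ldots,1)$ first, and answer each request with the real and imaginary parts of $G(s)$. This only adds information. Each observation is now an inner product $\langle f_t,u+\sigma\xi\rangle$, where $f_t$ is determined by the earlier observations.

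Apply the Gram-Schmidt process as the observations arrive, discarding those $f_t$ that lie in the span of their predecessors. This gives equivalent observations $Y_t=\langle v_t,u+\sigma\xi\rangle$. The $v_t$ are orthonormal, each is determined by the past, and together they span the range of a $Q$-projection.

By induction, given the past, the component of $\xi$ orthogonal to $v_1,\ldots,v_{t-1}$ is standard normal on that orthogonal complement. Hence, under $P_u$, $Y_t$ is conditionally normal with mean $\langle v_t,u\rangle$ and variance $\sigma^2$. The log likelihood ratio of $P_{u'}$ to $P_u$ is therefore

$$\Lambda=\sum_t\bigl(c_tZ_t+c_t^2/2\bigr),\qquad c_t=\frac{\langle v_t,u'-u\rangle}{\sigma},$$

where the $Z_t$ are conditionally standard normal under $P_{u'}$.

By hypothesis, $\sum_tc_t^2\le\kappa$ on every run, where $\kappa=\eta^2/(4\Gamma^2)\le\eta$. The exponential martingale gives $E_{u'}\exp(\lambda\sum_tc_tZ_t)\le e^{\lambda^2\kappa/2}$ for all $\lambda$. By Chernoff's bound,

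$$P_{u'}(\Lambda>\eta)\le P_{u'}\Bigl(\sum_tc_tZ_t>\frac\eta2\Bigr)\le e^{-\eta^2/(8\kappa)}=\frac{\eta}{2|\Omega|}.$$

Finally, $P_{u'}(B,\Lambda\le\eta)\le e^\eta P_u(B)$. □

This calculation is borrowed from the analysis of the Gaussian mechanism in differential privacy (see Dwork and Roth, 2014). The additive term is small enough to be summed over all possible outputs.

## 6. A lower bound for all generators.

For $m<\infty$, let $w$ be the uniform law on $\{0,\ldots,m\}^d$, and put $\mu=m/2$. For $m=\infty$, fix $\mu>0$ and let $w$ be the law of $d$ independent geometric variables on $\{0,1,\ldots\}$ with mean $\mu$. In both cases, $\sum_xw_x^2=(2\mu+1)^{-d}$.

THEOREM 2. *Let $0<\gamma\le1/20$ and $(2\mu+1)^d\ge\gamma^{-2}$. There is a number $K\le C_\gamma d^2\log^2(2+d+\mu)$, with $C_\gamma$ depending on $\gamma$ only, for which the following holds. Suppose that a generator has error at most $\epsilon$ for all finitely supported laws with $p_x\le3w_x/\gamma$ for every $x$. Then, for one such law and all sets $S$,*

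$$P\Bigl(A\in S,\ N+1>\frac{W(A)}K\Bigr)\ge p(S)-\epsilon-10\gamma .$$

PROOF. If $m<\infty$, let $\Omega_0=\Omega=\{0,\ldots,m\}^d$. If $m=\infty$, let $M=\lceil(1+\mu)\log(d/\gamma)\rceil$, $\Omega_0=\{0,\ldots,M\}^d$ and $\Omega=\{0,\ldots,2M\}^d$. In both cases $w(\Omega_0)\ge1-\gamma$, and Lemma 2(i) gives

$$\|\Pi e_a\|^2\le Q/W(a)\qquad(a\in\Omega_0).$$

Let $\zeta_x$, $x\in\Omega_0$, be independent Bernoulli $(\gamma)$ variables, and let $\zeta$ vanish elsewhere. Use (2) with

$$u_x=\zeta_x+2\gamma^2,\qquad b=\gamma^2,\qquad\eta=\gamma,$$

and put $K=4\Gamma^4/\gamma^6$. This $K$ has the stated size.

Let $\mathcal G$ be the event that the noise is small and $\sum_xw_x\zeta_x\ge\gamma/2$. This sum has mean at least $\gamma(1-\gamma)$ and variance at most $\gamma^3$. By Chebyshev's inequality,

$$P(\mathcal G^c)\le\gamma+\frac{\gamma}{(1/2-\gamma)^2}\le\frac12 .$$

On $\mathcal G$, the coefficients of $G$ are positive and sum to at least $\gamma/2$. So (2) defines a law $p$ with

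$$p_x\le3w_x/\gamma,\qquad p\{x:\zeta_x=0\}\le6\gamma. \tag{3}$$

For $a\in\Omega_0$, let $B_a$ be the event $[A=a,\ N+1\le W(a)/K]$. It is either empty, or decided by running the generator for fewer than $Q=\lfloor W(a)/K\rfloor$ evaluations. For this $Q$, we have $\|\Pi e_a\|\le K^{-1/2}=\eta b/(2\Gamma^2)$. Apply Lemma 3 with the other $\zeta_x$ fixed, and then average over them:

$$P(B_a\mid\zeta_a=1)\le e^\gamma P(B_a\mid\zeta_a=0)+\frac{\gamma}{2|\Omega|}.$$

Since the $B_a$ are disjoint,

$$P\Bigl(\zeta_A=1,\ N+1\le\frac{W(A)}K\Bigr)\le\frac{\gamma e^\gamma}{1-\gamma}\sum_aP(B_a,\zeta_a=0)+\frac{\gamma^2}2\le2\gamma .$$

Hence there is a realization of $(\zeta,\xi)$ in $\mathcal G$ for which this event has conditional probability at most $4\gamma$. For the corresponding law, (3) and the bound on the error give $P(A\in S,\zeta_A=1)\ge p(S)-6\gamma-\epsilon$. Subtracting completes the proof. □

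Taking $S$ to be the whole space shows that $W$ cannot be replaced in Theorem 1 by a substantially smaller function.

For $m=2$, let $S$ consist of the vectors with at least $d/3-d^{2/3}$ ones. Then $p(S)\to1$ by (3) and Hoeffding's inequality. Choosing $\gamma<(1-\epsilon)/10$ shows that every fixed error $\epsilon<1$ forces

$$E(N)\ge2^{(1/3-o(1))d}$$

for some law on $\{0,1,2\}^d$. If the probabilities were available in place of $k$, rejection from $w$ would generate the same law exactly in $3/\gamma$ expected iterations.

## 7. Log-concave generating functions.

Log-concavity is the usual assumption under which universal generators become fast. The corresponding notion for generating functions is due to Gurvits (2009). A homogeneous polynomial with nonnegative coefficients is **strongly log-concave** (SLC) if it and all its partial derivatives are either zero or log-concave on the positive orthant. Multinomial and multivariate hypergeometric laws are examples. Directly from the definition, a product of SLC polynomials in disjoint sets of variables is SLC.

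We use the following criterion of Brändén and Huh (2020, Theorems 2.25 and 2.30). A homogeneous polynomial $g$ of degree $n\ge2$ with nonnegative coefficients is SLC if and only if two conditions hold.

- If $x,x'$ are in its support and $x_i>x_i'$, then $x-e_i+e_j$ is in the support for some $j$ with $x_j<x_j'$.
- Whenever $|\beta|=n-2$, the Hessian of $\partial^\beta g$ has at most one positive eigenvalue.

From now on, $\Omega$ and $w$ are as in Lemma 2(ii), with $w$ normalized to be a probability vector. Thus $w_x$ is proportional to $\theta^{D(x)}/\prod_ix_i!$. The set $\Omega$ satisfies the first condition.

Consider $g_u(s)=\sum_xw_xu_xs^x$ with $u>0$. Only $\beta\in\{0,1,2\}^d$ give nonzero derivatives. For such a $\beta$ with $|\beta|=n-2$, the rows of the Hessian with $\beta_i=2$ vanish. Divide the remaining entries by $\theta^{\beta_i}\theta^{\beta_j}$ and by a common positive factor. This preserves the number of positive eigenvalues, and leaves the matrix

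$$H_\beta(i,j)=\begin{cases}u_{\beta+e_i+e_j}&(i\ne j)\\ \theta\,u_{\beta+2e_i}&(i=j,\ \beta_i=0)\\ 0&(i=j,\ \beta_i=1).\end{cases}$$

Say that $u$ has **margin** $\tau>0$ if $\min_xu_x\ge\tau$ and, for each $\beta$, there is a vector $c$ with $H_\beta\preceq cc^{T}-\tau I$. In that case $g_u$ is SLC. The norm of a $d\times d$ matrix is at most $d$ times its largest entry in absolute value. Therefore

$$u\text{ has margin }\tau\ \text{ and }\ \max_x|u'_x-u_x|\le\frac{\tau}{2d}\quad\Longrightarrow\quad u'\text{ has margin }\frac\tau2. \tag{4}$$

For $\theta<1$, the constant vector $u\equiv1$ has margin $1-\theta$. By (4), this allows arbitrary perturbations of order $(1-\theta)/d$. To defeat generators with a fixed error, we need perturbations of constant size with exponentially many free parameters. Linear algebra over a finite field supplies them.

Let $\mathbb F$ be the field with $r$ elements, and choose vectors $v_{i,1},v_{i,2}\in\mathbb F^{n+1}$ for $1\le i\le d$. For $x\in\{0,1,2\}^d$, put

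$$V(x)=\operatorname{span}\{v_{i,j}:j\le x_i\},\qquad\nu(x)=|x|-\dim V(x).$$

If $x\in\Omega$ and $\nu(x)=0$, then $V(x)$ is a hyperplane.

LEMMA 4. *Free weights on hyperplanes. Let $0<q<1$, $\theta=q^3$ and $0<\alpha\le(1-q)/(r^2+r+1)$. Let $\varphi$ be any function from the hyperplanes of $\mathbb F^{n+1}$ to $[0,1]$. Then*

$$u_x=\begin{cases}1+\alpha\varphi(V(x))&(\nu(x)=0)\\ q^{\nu(x)}&(\nu(x)>0)\end{cases}$$

*has margin $q^n(1-q)$.*

PROOF. Clearly $u_x\ge q^n$. Fix $\beta$. For each $i$ with $\beta_i\le1$, let $z_i$ be the image of $v_{i,\beta_i+1}$ in the quotient $\mathbb F^{n+1}/V(\beta)$. Put $c_i=q$ if $z_i=0$, and $c_i=1$ otherwise.

Group the indices with $z_i\neq0$ into classes of proportional vectors. Let $R(i,j)$ be $1$ if $i$ and $j$ belong to the same class, and $0$ otherwise. Let $\Phi(i,j)=\varphi(V(\beta+e_i+e_j))$ if $\nu(\beta)=0$ and $z_i,z_j$ are linearly independent, and let $\Phi(i,j)=0$ otherwise.

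For $i\ne j$, we have $\nu(\beta+e_i+e_j)=\nu(\beta)+2-\operatorname{rank}(z_i,z_j)$. Hence $q^{-\nu(\beta)}H_\beta$ agrees off the diagonal with

$$M=cc^T-(1-q)R+\alpha\Phi .$$

We claim that $M\preceq cc^T$. For a real vector $t$ and a class $C$, write $t(C)=\sum_{i\in C}t_i$. Then $t^TRt=\sum_Ct(C)^2\ge0$, which settles the case $\nu(\beta)>0$. If $\nu(\beta)=0$, the quotient has dimension three, so there are at most $r^2+r+1$ classes. Since $\Phi(i,j)$ depends only on the classes of $i$ and $j$,

$$t^T\Phi t\le\Bigl(\sum_C|t(C)|\Bigr)^2\le(r^2+r+1)\,t^TRt .$$

The claim follows from the bound on $\alpha$.

It remains to compare the diagonals. If $z_i=0$, then $M(i,i)=q^2$, while $q^{-\nu(\beta)}H_\beta(i,i)\le\theta q=q^4$. If $z_i\ne0$, then $M(i,i)=q$, while

$$q^{-\nu(\beta)}H_\beta(i,i)\le\theta(1+\alpha)\le q^3(2-q)\le q^2 .$$

In both cases the difference is at least $q^2(1-q)$. As $\nu(\beta)\le n-2$, we obtain

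$$H_\beta\preceq q^{\nu(\beta)}cc^T-q^n(1-q)I.\quad\square$$

Weights of the form $q^{\nu}$ come from the random cluster model of a matroid. Their log-concavity is due to Brändén and Huh (2020) and Anari, Liu, Oveis Gharan and Vinzant (2019). Lemma 4 adds the second vector for each coordinate and the arbitrary function $\varphi$.

## 8. A test for generators.

Let $B_1,B_2,\ldots$ be disjoint nonempty subsets of $\Omega$ with

$$\sum_yw(B_y)\ge\frac12,\qquad\max_yw(B_y)\le\frac14. \tag{5}$$

Let $u^0\in(0,1]^\Omega$ equal $1$ on these sets, and let $0<\alpha\le1$. Take independent fair bits $\zeta_y\in\{0,1\}$, and use (2) with

$$u=u^0+\alpha\sum_y\zeta_y1_{B_y},\qquad b\le\frac{\alpha}{1000},\qquad b<\min_xu^0_x .$$

Define $T(x)=2\zeta_y-1$ for $x\in B_y$, and let $T=0$ for every other outcome. A correctly generated vector prefers the sets whose weight has been raised. A fast generator cannot imitate this preference.

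LEMMA 5. *(i) Condition on the noise being small, and let $X$ have the law given by (2). Then $E(T(X))\ge\alpha/100$, where the expectation includes $\zeta$.*

*(ii) Suppose that, for all $y$ and all $Q$-projections $\Pi$,*

$$\alpha\|\Pi1_{B_y}\|\le\frac{\eta b}{2\Gamma^2}. \tag{6}$$

*Let a generator make fewer than $Q$ evaluations, and let $Y\in\{-1,0,1\}$ be determined by its seed and the answers. Then, without conditioning on the noise, $|E(Y\,T(A))|\le2\eta$.*

PROOF. For (i), first omit the noise. Fix all the bits except $\zeta_y$. Put $a=w(B_y)$ and $z=\sum_{x\notin B_y}w_xu_x$. By (5), $z\ge1/4$. Changing $\zeta_y$ from $0$ to $1$ increases the probability of $B_y$ by

$$\frac{\alpha az}{(z+a+\alpha a)(z+a)}\ge\frac{\alpha a}{16}.$$

Hence $E(T(X))\ge\frac12\sum_y\alpha w(B_y)/16\ge\alpha/64$.

Small noise changes the unnormalized weights by at most $b$ in $\ell_1$, and their total without noise is at least $1/2$. It therefore changes the law by at most $4b$ in $\ell_1$. Since $\alpha/64-4b\ge\alpha/100$, this proves (i).

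For (ii), let $B$ be one of the events $[Y=1]$ and $[Y=-1]$. Then

$$E(1_BT(A))=\frac12\sum_y\bigl(P(B,A\in B_y\mid\zeta_y=1)-P(B,A\in B_y\mid\zeta_y=0)\bigr).$$

Apply Lemma 3 in both directions, and average over the other bits. The smaller of the two conditional probabilities is at most their mean. So the $y$-th difference is at most

$$(e^\eta-1)P(B,A\in B_y)+\frac{\eta}{2|\Omega|}$$

in absolute value. Summing over $y$ and over the two events gives $|E(YT(A))|\le(e^\eta-1)/2+\eta/2\le2\eta$. □

## 9. Expected time for log-concave generating functions.

If $|x|=n$, then $W(x)\le2^n$. By Theorem 1, $12d2^n+\delta$ expected evaluations thus suffice for every generating function of degree $n$. For exact generation, strong log-concavity does not even improve the base of the exponential.

THEOREM 3. *Let $n$ be large enough and let $d=n^2$. Suppose that a generator has error at most $n^{-4}$ for all laws on $\{0,1,2\}^d$ whose generating function is SLC of degree $n$. Then $E(N)\ge2^n/n^{14}$ for one of these laws.*

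PROOF. Take $\theta=1-1/n$ and $u^0\equiv1$. Let the $B_y$ be the singletons formed by the 0-1 vectors in $\Omega$.

When $n$ balls are thrown into $n^2$ cells, there is no collision with probability at least $1/2$. The law $w$ arises from this multinomial law by lowering the weights of the outcomes with collisions and renormalizing. Also, all the singletons have the same weight. Hence (5) holds.

Put $\alpha=1/(2n^3)$ and $b=\eta=\alpha/1000$. Since $u^0$ has margin $1/n$, two applications of (4) show that (2) is SLC whenever the noise is small.

By Lemma 2(ii), $\|\Pi1_{B_y}\|^2\le4Q(n+1)^22^{-n}$. Since $|\Omega|\le d^n$, we have $\Gamma^2=O(n\log n)$. Thus (6) holds for

$$Q=\Bigl\lfloor\frac{c\,2^n}{n^{10}\log^2n}\Bigr\rfloor,$$

where $c>0$ is an absolute constant.

Suppose that $E(N)<2^n/n^{14}$ for all the laws in the class. Cut the generator off just before its count would reach or pass $Q$. By Markov's inequality, the resulting generator has error $O(n^{-4}\log^2n)=o(\alpha)$ on the class. By Lemma 5(i), its output satisfies

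$$E(T(A))\ge(1-\eta)\Bigl(\frac{\alpha}{100}-o(\alpha)\Bigr)-\eta>2\eta .$$

This contradicts Lemma 5(ii) with $Y=1$. □

The last theorem shows that even a very crude approximation is expensive.

THEOREM 4. *For every $\epsilon\in[0,1)$ there is a $c>0$ such that the following holds for all large $d$. Suppose that a generator has error at most $\epsilon$ for all laws on $\{0,1,2\}^d$ whose generating function is SLC of degree $d$. Then $E(N)\ge e^{cd}$ for one of these laws.*

PROOF. We first construct a block with $n$ variables and degree $n$, and then combine a fixed number of blocks. Take

$$q=0.99,\qquad\theta=q^3,\qquad r=4001,\qquad\alpha=\frac{1-q}{r^2+r+1}.$$

*The reference law.* Put $t=\sqrt{2/\theta}$. Then $w$ is the law of $n$ independent variables, with probabilities proportional to $1,t,1$ on $\{0,1,2\}$, conditioned to have sum $n$. Before conditioning, the sum has a symmetric log-concave law, so the conditioning event has probability at least $1/(2n+1)$.

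Since $0.41<t/(2+t)<0.42$, we have $w_x\le(2n+1)0.42^n$. By Hoeffding's inequality, the total weight of the vectors with fewer than $0.3n$ ones tends to zero.

*The sets $B_y$.* Choose the $2n$ vectors $v_{i,j}$ independently and uniformly in $\mathbb F^{n+1}$. Call $x\in\Omega$ good if it has at least $0.3n$ ones, $\nu(x)=0$, and at most $n/200$ of the $n$ vectors not used by $x$ lie in $V(x)$.

For fixed $x$,

$$P(\nu(x)>0)\le\sum_{j<n}r^{j-n-1}\le\frac1r.$$

Given $\nu(x)=0$, the expected number of unused vectors in $V(x)$ is $n/r$. So the third requirement fails with probability at most $200/r<1/20$. For large $n$, we can therefore fix the vectors so that the good points have total weight at least $1/2$.

For each hyperplane $y$ that equals $V(x)$ for some good $x$, put $B_y=\{x'\in\Omega:V(x')=y\}$. These sets are disjoint and contain all the good points. Each member of $B_y$ selects $n$ of the at most $n+n/200$ index pairs $(i,j)$ with $v_{i,j}\in y$. Hence

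$$|B_y|\le(201e)^{n/200}\le e^{n/30}.$$

Together with the bound on $w_x$, this gives (5) for large $n$. Moreover, two members of $B_y$ differ in at most $n/100$ index pairs, so every member has at least $0.29n$ ones. By the triangle inequality, Lemma 2(ii), and $2\theta>1.94$,

$$\|\Pi1_{B_y}\|^2\le e^{n/15}\,Q(n+1)^2\,1.94^{-0.29n}\le Q(n+1)^2e^{-n/8}. \tag{7}$$

*One block.* Apply the construction of section 8 with

$$u^0_x=q^{\nu(x)},\qquad b=\frac{q^n(1-q)}{2n},\qquad\eta=\frac1n .$$

The requirements on $b$ hold for large $n$. By Lemma 4 and (4), the function (2) is SLC whenever the noise is small. We have $\Gamma^2=O(n)$ and $q^{2n}\ge e^{-0.021n}$. Thus (7) implies (6) with $Q=\lfloor e^{n/10}\rfloor$, for large $n$.

*Several blocks.* Put $\gamma=(1-\epsilon)/6$, fix an integer $\ell\ge200^2/(\alpha^2\gamma)$, and let $n=\lfloor d/\ell\rfloor$. Take $\ell$ blocks with independent bits and noises, on disjoint sets of variables. Let $k$ be the product of their functions (2) and of the $d-\ell n$ remaining variables.

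Let $\mathcal G$ be the event that all $\ell$ noises are small. Then $P(\mathcal G)\ge1-\ell/n$, and on $\mathcal G$ the function $k$ is an SLC generating function of degree $d$. Let $T_i(x)$ be the test function of block $i$, applied to the coordinates of $x$ in that block, and put $S=\sum_iT_i$.

Given $\mathcal G$, let $X$ have generating function $k$. With the bits and noises included in the randomness, the $T_i(X)$ are independent. By Lemma 5(i), each has mean at least $\alpha/100$. Chebyshev's inequality gives $P(S(X)<\ell\alpha/200\mid\mathcal G)\le\gamma$. The bound on the error now yields, for large $d$,

$$P\bigl(\mathcal G,\ S(A)\ge\ell\alpha/200\bigr)\ge(1-\ell/n)(1-\gamma-\epsilon)\ge4\gamma. \tag{8}$$

Let $A'$ be the output of the generator when it is cut off just before its count would reach or pass $Q$. Fix $i\ne j$, and regard the bits and noises of all the blocks other than $i$ as part of the seed. An evaluation of $k$ can then be answered from one evaluation of the $i$-th factor. Also, $Y=T_j(A')$ is determined by the seed and the answers. Lemma 5(ii) gives

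$$|E(T_i(A')T_j(A'))|\le2/n.$$

Therefore $E(S(A')^2)\le\ell+2\ell^2/n\le2\ell$ for large $d$, and by Markov's inequality

$$P\bigl(N<Q,\ S(A)\ge\ell\alpha/200\bigr)\le2\gamma .$$

Comparison with (8) shows that $P(\mathcal G,\ N\ge Q)\ge2\gamma$. Hence $E(N)\ge2\gamma Q$ for some law in the class, and any $c<1/(10\ell)$ will do. □

The laws in Theorems 3 and 4 are again bounded by a constant multiple of a known law. In each block, $p_x\le5w_x$. Rejection would generate them exactly from a bounded expected number of probabilities, so the exponential cost is due entirely to their being given through $k$.

We have not tried to optimize the constants, and the value of $c$ obtained in Theorem 4 is very small. The lower bounds do not apply to generators that inspect a formula for $k$. Nor do they cover the smaller class of real stable generating functions.

## 10. The moment problem.

The second problem treated by Devroye (1991) is generation from moments. Suppose that, besides evaluating $k$, a generator may read the factorial moments

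$$M_\beta=E\prod_iX_i(X_i-1)\cdots(X_i-\beta_i+1)$$

at a cost of one unit each. Assume that $M_\beta$ may be read only after all the other $M_{\beta'}$ with $\beta'\le\beta$ coordinatewise. This corresponds to reading a univariate moment sequence in order.

Theorems 2, 3 and 4 remain true in this model. Each answer is, up to normalization, a linear function of the coefficients of $G$. The falling factorial polynomials indexed by a downward closed set span a shift invariant space. The observations therefore still define a $Q$-projection, and Lemmas 2, 3 and 5 apply unchanged.

In Theorem 4, a moment of the product law is a product of moments of the blocks. The orders needed for one block form a downward closed set that is no larger than the set read by the generator, so the last step of that proof is unchanged as well.
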